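# Logical Consistency Is a Multiplicity Correction: The Cost of Consistent Hypothesis Testing in Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous tests that are individually optimal may contradict one another, and impossibility theorems show that this cannot be avoided in general. This work asks how many observations it takes to remove the contradictions while keeping each test accurate. First, we prove that logically-consistent testing needs, in every statistical model and up to a constant factor, as many observations as deciding all hypotheses correctly at once, if and only if the hypotheses form a Vapnik–Chervonenkis (VC) class. Second, we determine the worst-case cost relative to separate tests. For $m$ hypotheses from a VC class, the sample size is multiplied by a factor of exact order $\log s+\log\log m$, where $s$ is their star number. For an arbitrary finite family, our bounds agree up to universal constants and the logarithm of the number of logically independent hypotheses. In particular, coherence costs a factor of order $\log\log m$ for $m$ nested hypotheses, and no finite factor suffices for an infinite VC class. The results have an equivalent Bayesian formulation and also apply to agnostic tests.

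**Keywords:** Bayes tests; familywise error; logical consistency; multiple hypothesis testing; sample size; VC dimension

## 1. Introduction

> Such contradictory conclusions are hard to interpret and should be avoided.
>
> —B. F. Reimann *et al.* [1]

A report that accepts a hypothesis and rejects one of its consequences is certainly wrong somewhere. Da Silva, Esteves, Fossaluza, Izbicki and Wechsler [2], building on [3], asked whether optimal tests can avoid such reports. They proved that, under mild conditions, no family of strict loss functions yields Bayes tests that are coherent, invertible and consonant for all priors. Agnostic tests, which may suspend judgment, were later studied as a remedy [4], but they meet a similar impossibility under error-wise constant losses [1]. Both [1] and [2] restore optimality by letting the loss depend on the sample.

These theorems leave open how much is lost by insisting on logic. If a few more observations always compensated for the loss, the conflict would matter little in practice. One might expect this, since consistency seems to ask far less than familywise error control. A consistent report only has to be possible, whereas familywise control requires the whole report to be true with high probability.

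We show that the two requirements are equivalent, up to a constant factor in sample size and in every model, exactly when the hypotheses form a VC class (Theorem 3). One-sided hypotheses, intervals, half-spaces and hypotheses given by polynomial conditions of bounded complexity all form such classes. We then compute the worst-case cost of either requirement from the logical relations among the hypotheses (Theorem 5).

The closest statistical results concern errors of Type I. A procedure that controls their familywise rate can be made coherent, and often consonant, at no loss [5–7]; see [8,9] for extensions to false discovery proportions. Conversely, coherent level-$\alpha$ tests control that rate when the family is closed under intersections [5,10]. These results do not measure the power lost relative to separate tests. Here errors of both types are counted and no closure property is assumed. We use several tools from learning theory, notably the star number of Hanneke and Yang [11], and credit them where they appear.

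In Section 2, we define three sample sizes and give their Bayesian meaning. In Section 3, we review the combinatorial quantities involved. Section 4 compares logical consistency with familywise control, and Section 5 determines its price. Section 6 contains final remarks. The proofs are in the Appendix.

## 2. Testing Schemes and Sample Sizes

Let $\Theta$ be a parameter space and $\mathcal H$ a family of subsets of $\Theta$, at least one of which differs from $\emptyset$ and $\Theta$. The *pattern* of $\theta$ is the vector $v$ of truth values $v(A)=\mathbb I(\theta\in A)$, $A\in\mathcal H$. Throughout, $0<\alpha\le1/4$, and $\log$ has base 2.

**Definition 1.** (Testing problem) *A testing problem in $\mathcal H$ consists of a finite nonempty subfamily $\mathcal G\subseteq\mathcal H$, a nonempty set $\Theta_0\subseteq\Theta$ and distributions $(P_\theta)_{\theta\in\Theta_0}$ on a sample space $\mathcal X$. The observations are i.i.d. from $P_\theta$.*

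The set $\Theta\setminus\Theta_0$ is an indifference zone and may be empty. A *testing scheme* (TS) $\varphi$ assigns a test $\varphi_A$ to each $A\in\mathcal G$, with 1 meaning rejection and 0 acceptance. The tests may share an auxiliary randomization. We write
$$e_\theta(\varphi_A)=P_\theta\big(\varphi_A\ne\mathbb I(\theta\notin A)\big)$$
for the probability of an error of either type.

**Definition 2.** (Logical consistency) *A TS is logically consistent if, for each outcome, there is $\delta\in\Theta$ such that $\varphi_A=\mathbb I(\delta\notin A)$ for all $A\in\mathcal G$.*

When $\mathcal G$ is the power set of a finite $\Theta$, this is the conjunction of coherence, invertibility and union consonance ([2], Theorem 1). For nested nontrivial hypotheses, it is just coherence: rejecting a hypothesis entails rejecting those contained in it.

**Definition 3.** (Sample sizes) *For a testing problem, we define the following as the least $n\ge1$, or $\infty$ if there is none, for which $n$ observations allow:*

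- $n_{\rm sep}$: *a TS with $e_\theta(\varphi_A)\le\alpha$ for all $\theta\in\Theta_0$ and $A\in\mathcal G$;*
- $n_{\rm con}$: *a logically-consistent TS with the same property;*
- $n_{\rm fam}$: *a TS with $P_\theta(\text{some test errs})\le\alpha$ for all $\theta\in\Theta_0$.*

We always have $n_{\rm sep}\le n_{\rm con}\le n_{\rm fam}$. Indeed, a contradictory report already contains an error, so replacing it by a consistent one cannot increase the familywise error probability.

Agnostic tests do not reduce $n_{\rm con}$, provided that a correct definite decision is still required with probability $1-\alpha$ on $\Theta_0$. The definite decisions of a consistent agnostic scheme are those on which all points of a nonempty region agree [4], and any point of that region reproduces them.

These sample sizes have a Bayesian meaning. Following [2], let $\Delta_A(\theta)>0$ be the excess loss of the wrong decision about $A$ under a strict loss function. Given a prior $\pi$ on $\Theta_0$, define the relative risk
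$$r_A(\varphi)=\frac{\mathbb E_\pi[\Delta_A(\theta)\,e_\theta(\varphi_A)]}{\mathbb E_\pi[\Delta_A(\theta)]}.$$
A Bayes test for $A$ minimizes $r_A$.

**Theorem 1.** *Let $\Theta_0$ and $\mathcal X$ be finite, and consider $n$ observations.*

*(a) $n\ge n_{\rm sep}$ if, and only if, for every prior and every family of strict losses, the Bayes tests satisfy $r_A\le\alpha$ for all $A\in\mathcal G$.*

*(b) $n\ge n_{\rm con}$ if, and only if, for every prior and every family of strict losses, some logically-consistent TS, which may depend on both, satisfies $r_A\le\alpha$ for all $A\in\mathcal G$.*

It matters that the losses are allowed to vary. Under the 0–1 loss, taking $\delta$ to be a draw from the posterior at most doubles each Bayes risk, by the argument of Cover and Hart [12].

The next two models underlie our lower bounds.

**Example 1.** (List model) Let $\theta\in\{1,\dots,t\}$. An observation is a list that contains $\theta$ and includes each other index independently with probability $\alpha$. Accepting "$\theta=j$" when $j$ is listed errs with probability at most $\alpha$.

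Under the uniform prior, the posterior after $n$ observations is uniform on the intersection $S$ of the lists, and $|S|-1\sim{\rm Binomial}(t-1,\alpha^n)$. Hence, no procedure identifies $\theta$ with average probability above
$$\mathbb E\frac1{|S|}=\frac{1-(1-\alpha^n)^t}{t\alpha^n}\le\frac1{t\alpha^n}.\tag{1}$$

**Example 2.** (Digit model) Let $\theta\in\{0,\dots,2^h-1\}$. An observation shows the $h$ binary digits of $\theta$, each erased independently with probability $\alpha$. To test "$\theta\le j$", find the first visible digit that differs from the corresponding digit of $j$, and reject if it exists and equals 1. This test can err only if the first digit at which $\theta$ and $j$ differ is erased. Thus, $n_{\rm sep}=1$, and pooling $n$ observations gives errors of at most $\alpha^n$.

Under the uniform prior, the posterior is uniform on a set $S$ with $\log|S|\sim{\rm Binomial}(h,\alpha^n)$. So $\theta$ is identified with average probability at most $(1-\alpha^n/2)^h$. A coherent TS identifies $\theta$ whenever its tests for $j=\theta-1$ and $j=\theta$ are right. Its largest error probability is therefore at least
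$$\tfrac12\big[1-(1-\alpha^n/2)^h\big].$$
For fixed $n$ and large $h$, separate tests have exponentially small errors, while some test in every coherent scheme does about as badly as a coin toss.

## 3. The Logical Structure of a Family

**Definition 4.** (VC dimension and independence) *The VC dimension $V$ of $\mathcal H$ is the supremum of the sizes of the finite sets $T\subseteq\Theta$ that are shattered, meaning that each subset of $T$ has the form $A\cap T$ with $A\in\mathcal H$. The family is a VC class if $V<\infty$. The independence number $d$ is the supremum of the numbers of hypotheses for which all combinations of truth values occur.*

The number $d$ is the dual VC dimension, and it is finite exactly when $V$ is [13]. By Sauer's lemma [14], any $t$ hypotheses have at most $(t+1)^d$ combinations of truth values, and at most $(et/d)^d$ if $t\ge d$.

**Definition 5.** (Star number [11]) *Hypotheses $A_1,\dots,A_t$ form a star with center $\theta_0$ if there are $\theta_1,\dots,\theta_t$ such that $A_i$ has different truth values at $\theta_0$ and $\theta_j$ exactly when $i=j$. The star number $s$ is the largest size of a star.*

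For finite $\mathcal H$, let $M$ be the number of distinct patterns, and define the *effective multiplicity*
$$q=s\log M.$$
Independent hypotheses form a star, so $1\le d\le s\le q$. Table 1 gives examples. Its last column follows from Theorem 5.

**Table 1.** Four families and the worst-case order of $n_{\rm con}/n_{\rm sep}$, for fixed $\alpha$.

| Family | $M$ | $s$ | $d$ | Order |
|---|---|---|---|---|
| $m$ nested hypotheses | $m+1$ | $\le2$ | $1$ | $\log\log m$ |
| Partition into $m$ cells | $m$ | $m-1$ | $1$ | $\log m$ |
| All subsets of $N$ points | $N$ | $N-1$ | $\lfloor\log N\rfloor$ | $\log N$ |
| Pairwise equalities among $r$ means | $\le r^r$ | $r(r-1)/2$ | $\le r-1$ | $\log r$ |

In the last row, the center of the star has distinct means. The bound on $d$ holds because equalities that form a cycle are not independent.

## 4. Logical Consistency and Familywise Control

The acceptance regions of separate tests may be arbitrary sets. Those of a consistent TS are the inverse images of the hypotheses under a single map, so their VC dimension is at most $V$. This has the following consequence.

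**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\varphi$ be a logically-consistent TS for a countable family of VC dimension at most $V$. Let $0<\beta\le1/4$ and $k\ge C(V+\log(1/\beta))$. Apply $\varphi$ to $k$ independent samples and decide each hypothesis by majority. Then, for every $\theta$, with probability at least $1-\beta$, these decisions are simultaneously correct for all $A$ with $e_\theta(\varphi_A)\le1/4$.*

The device of taking a majority of few draws, their number governed by a dual dimension, was used by Moran and Yehudayoff [15] for sample compression. Since Theorem 2 is pointwise in $\theta$, it covers continuous models in which each hypothesis has its own indifference zone.

**Example 3.** (Half-spaces) Let the observations be $N(\theta,I_p)$, and test all half-spaces with rational coefficients, so that $V=p+1$. The TS given by the sample mean errs with probability below $1/4$ on each half-space whose boundary is at least $0.7/\sqrt n$ from $\theta$. Being right about all of these at once locates $\theta$ within $O(1/\sqrt n)$, which takes order $pn$ observations, as in Scheffé's method. Theorem 2 shows that a factor of order $p$ suffices for any estimator in any model.

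We can now state the first main result.

**Theorem 3.** *The ratio $n_{\rm fam}/n_{\rm con}$ is bounded over all testing problems in $\mathcal H$ with $n_{\rm con}<\infty$ if, and only if, $\mathcal H$ is a VC class. More precisely:*

*(a) If $V<\infty$, every testing problem satisfies, for a universal constant $C'$,*
$$n_{\rm con}\le n_{\rm fam}\le C'\big(V+\log(1/\alpha)\big)\,n_{\rm con}.$$

*(b) If $V=\infty$, there are testing problems with $n_{\rm con}=1$ and $n_{\rm fam}$ arbitrarily large.*

The factor in (a) depends neither on the model nor on the number of hypotheses tested. Thus, a practitioner who declines to adjust for multiplicity, but insists on accurate and consistent tests, needs the data for that adjustment anyway, up to this factor. The linear dependence on $V$ cannot be improved in general.

**Example 4.** (Sharpness) Let $r=\lceil2/\alpha\rceil$. Greedy selection and Hoeffding's inequality give a set $\Theta_0\subseteq\{1,\dots,r\}^K$ of at least $e^{\alpha^2K/2}$ words, any two of which agree in at most $\alpha K$ positions. Let $\Theta$ consist of $\Theta_0$ and the $Kr$ pairs (position, letter). For $w\in\Theta_0$, put
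$$A_w=\{w\}\cup\{(\ell,w_\ell):\ell\le K\}.$$
Each word belongs to only one hypothesis, so $V\le Kr$.

Under $w$, observe $X=(\ell,w_\ell)$ with $\ell$ uniform. Taking $\delta=X$ shows that $n_{\rm con}=1$. Deciding all hypotheses correctly identifies $w$, and $n$ observations do so with average probability at most $r^n/|\Theta_0|$. Hence, for fixed $\alpha$, $n_{\rm fam}$ is at least of order $K$, and so at least of order $V$.

## 5. The Price of Logical Consistency

**Definition 6.** (Prices) *The price of logical consistency and the price of familywise control are*
$$\kappa=\sup\frac{n_{\rm con}}{n_{\rm sep}}\qquad\text{and}\qquad\kappa^*=\sup\frac{n_{\rm fam}}{n_{\rm sep}},$$
*where the suprema range over all testing problems in $\mathcal H$ with $n_{\rm sep}<\infty$.*

Our upper bound comes from consulting a few well-chosen tests and deducing all other decisions.

**Theorem 4.** *Let $\mathcal H$ be finite, and let $\psi$ be any TS for a testing problem in $\mathcal H$. There is a logically-consistent TS $\varphi$, which is a deterministic function of $\psi$, such that for all $\theta\in\Theta_0$,*
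$$P_\theta(\text{some }\varphi_A\text{ errs})\le q\,\max_{A\in\mathcal G}e_\theta(\psi_A).$$

The construction is the halving strategy of exact learning [16], analyzed through the star number as in [11]. For nested hypotheses, it is a bisection of the kind used by Donoho and Liu [17]. Logical relations were also used by Shaffer [18] to sharpen Bonferroni bounds.

The second main result shows that the resulting sample size is essentially necessary, even when only consistency is required. Write
$$\rho(x)=1+\frac{\log x}{\log(1/\alpha)}.$$

**Theorem 5.** *For every finite family $\mathcal H$ and every $\alpha\in(0,1/4]$:*

*(a)* $\ \dfrac{\rho(q)}{11}\le\kappa^*\le11\,\rho(q)$;

*(b)* $\ \dfrac1{18}\,\rho\Big(\max\Big\{\dfrac sd,\dfrac q{d^4}\Big\}\Big)\le\kappa\le11\,\rho(q)$.

Combining the two parts gives, for every finite family,
$$\kappa\le\kappa^*\le198\,\kappa+44\,\frac{\log d}{\log(1/\alpha)}.\tag{2}$$
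Up to constants, settling for consistency saves at most the cost of a Bonferroni correction for $d$ hypotheses.

Now fix $\alpha$ and take $m\ge4$ distinct hypotheses from a fixed VC class. Then $d$ is bounded, and Sauer's lemma gives $M\le(m+1)^d$ and $m\le(M+1)^V$. Therefore,
$$\kappa\asymp\kappa^*\asymp\log s+\log\log m,\tag{3}$$
with constants depending only on $\alpha$ and the class. In particular, every infinite VC class has $\kappa=\infty$. So does every infinite $\sigma$-field, since it contains arbitrarily large partitions.

The lower bounds do not rely on the indifference zone. One may extend each model in the proof to all of $\Theta$ by letting every added parameter value reveal its pattern.

**Example 5.** (The term in $d$ is needed) In $\Theta=\mathbb R^p$, consider the hypotheses $\theta_i\le j$, for $i=1,\dots,p$ and $j=1,\dots,m$. Here $d=p$, $p\le s\le2p$ and $M=(m+1)^p$, so $\kappa^*\asymp\log p+\log\log m$. Coherent schemes for the separate coordinates are jointly consistent. Hence, $\kappa\asymp\log\log m$, whatever $p$ is.

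**Example 6.** (Coherence alone) Let $\mathcal H$ be the power set of $N$ points. In the list model, test all singletons and their complements, so that $n_{\rm sep}=1$. Since $\{i\}\subseteq\{j\}^c$ for $i\ne j$, a coherent TS both accepts $\{i\}$ and rejects $\{i\}^c$ for at most one $i$. If its errors are at most $\alpha$, this identifies $\theta$ with probability at least $1/2$. By Equation (1), it needs at least $\log(N/2)/\log(1/\alpha)$ observations. Thus, on a finite power set, abandoning invertibility and consonance lowers the price by at most a constant factor.

## 6. Conclusions

For a VC class of hypotheses, logical consistency has the same order of cost in observations as familywise control of both types of error. This holds model by model and characterizes VC classes. Relative to separate tests, the worst-case cost is given by Equation (3). It grows very slowly for one-sided hypotheses about a real parameter. It reaches the Bonferroni order for partitions and pairwise comparisons. The conflict identified in [2,3] is therefore unbounded in size, and its growth can be read from the logical structure of the hypotheses.

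Two questions remain open. For families with many independent hypotheses, Theorem 5 determines $\kappa$ only up to the term in $d$ of Equation (2), and a finer invariant is needed. We have also made no attempt to optimize the constants, which would be required to plan actual studies with these bounds.

## Appendix

### A. Proof of Theorem 1

The relative risk is a weighted average of the $e_\theta(\varphi_A)$, and Bayes tests minimize it. This proves both "only if" statements.

Suppose that $n<n_{\rm con}$. The matrices $(e_\theta(\varphi_A))_{\theta,A}$ of randomized consistent schemes form a polytope, and each has an entry above $\alpha$. By the minimax theorem, there are weights $w(\theta,A)\ge0$ with sum one such that
$$\min_\varphi\sum_{\theta,A}w(\theta,A)\,e_\theta(\varphi_A)>\alpha.$$
A small perturbation makes all weights positive. Take the uniform prior and $\Delta_A(\theta)=w(\theta,A)$. The sum is then a convex combination of the $r_A(\varphi)$, so every consistent TS has some $r_A>\alpha$. This proves (b). The same argument over all schemes proves (a). ∎

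### B. Proof of Theorem 2

We use the uniform law of large numbers for VC classes in the following form [19]. There is a universal $C$ such that, for any countable class of events of VC dimension at most $V$ and any $k\ge C(V+\log(1/\beta))$, the frequencies of the events in $k$ i.i.d. trials are all within $1/5$ of their probabilities, with probability at least $1-\beta$.

Let $y$ denote a sample together with its randomization, and choose $\delta(y)$ as in Definition 2. The acceptance regions $R_A=\{y:\varphi_A(y)=0\}$ are measurable and equal $\delta^{-1}(A)$. If they shatter $y_1,\dots,y_t$, then the points $\delta(y_i)$ are distinct and are shattered by the hypotheses. So the class of the $R_A$ has VC dimension at most $V$.

With probability at least $1-\beta$, every test with $e_\theta(\varphi_A)\le1/4$ therefore errs in a fraction at most $1/4+1/5<1/2$ of the $k$ trials. ∎

### C. Proof of Theorem 3

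For (a), apply Theorem 2 with $\beta=\alpha$ to a TS that attains $n_{\rm con}$.

For (b), take $2^t$ shattered points and label them by $\{0,1\}^t$. Choose $A_j\in\mathcal H$ containing exactly those whose $j$-th digit is 1. The hypotheses $A_1,\dots,A_t$ are independent, so every TS for them is consistent. Put the list model on the $t$ points labelled by unit vectors. Accepting $A_j$ when $j$ is listed shows that $n_{\rm con}=1$. Deciding all hypotheses correctly identifies the parameter, so Equation (1) gives $n_{\rm fam}\ge\log(3t/4)/\log(1/\alpha)$. ∎

### D. Proof of Theorem 4

Let $W$ be a set of at least two patterns restricted to $\mathcal G$. We claim that some $A\in\mathcal G$ takes each truth value on at least $|W|/(s+1)$ members of $W$.

Let $u$ be the coordinatewise majority vector of $W$, with ties broken arbitrarily. Choose an inclusion-minimal $J\subseteq\mathcal G$ such that every member of $W\setminus\{u\}$ differs from $u$ somewhere on $J$. By minimality, for each $A\in J$, some $v_A\in W$ differs from $u$ on $J$ only at $A$. There are two cases:

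(i) If $u\in W$, then $J$ is a star with center $u$, so $|J|\le s$. Some $A\in J$ then has a minority of size $c\ge1$ with $cs\ge|W|-1$. Hence, $c(s+1)\ge|W|$.

(ii) If $u\notin W$, fix $A_0\in J$. Then $J\setminus\{A_0\}$ is a star with center $v_{A_0}$, so $|J|\le s+1$. Some $A\in J$ has a minority of size at least $|W|/(s+1)$.

This proves the claim. Now start with the set of all patterns on $\mathcal G$. Select such an $A$ by a fixed rule, keep the patterns that agree with $\psi_A$, and repeat until one pattern remains. Let $\varphi$ report that pattern. Each step keeps a nonempty set and at most a fraction $s/(s+1)$ of the patterns. Since $(s/(s+1))^s\le1/2$, there are at most $s\log M=q$ steps.

For fixed $\theta$, the hypotheses consulted when all answers are correct form a nonrandom list of length at most $q$. If $\psi$ is right on this list, then $\varphi$ reports the pattern of $\theta$. A union bound over the list concludes the proof. ∎

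### E. Two Combinatorial Lemmas

Let $\mathcal H$ be finite. We show that a family with many patterns and no large star contains a structure on which the digit model can be built. Hons [20] proved a related Ramsey theorem for fixed VC dimension, and we borrow the word "switch" from that work. We argue directly because we need polynomial dependence on $d$. The first lemma uses a leave-one-out argument familiar from active learning.

**Lemma 1.** *Let $R$ be a nonempty set of patterns and $J\subseteq\mathcal H$ be nonempty. There are $R'\subseteq R$ and $J'\subseteq J$ with*
$$|R'|\ge\frac{|R|}{2(4s)^d}\qquad\text{and}\qquad|J'|\ge\frac{|J|}2,$$
*such that each hypothesis in $J'$ is constant on $R'$.*

*Proof.* Draw $B_1,\dots,B_{4s}$ independently and uniformly from $J$, and fix $v\in R$. Call $i$ essential if some member of $R$ differs from $v$ at $B_i$ and agrees with $v$ at every $B_j$ with $j\ne i$. The essential indices give a star, so there are at most $s$ of them. By symmetry, the last index is essential with probability at most $1/4$.

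Partition $R$ into cells according to the truth values of $B_1,\dots,B_{4s-1}$. Let $f(v)$ be the fraction of $J$ that is not constant on the cell of $v$. We have just shown that $\mathbb Ef(v)\le1/4$. Fix draws for which the average of $f$ over $R$ is at most $1/4$. Then at least half of $R$ lies in cells with $f\le1/2$. By Sauer's lemma, there are at most $(4s)^d$ cells. Let $R'$ be the largest cell with $f\le1/2$, and let $J'$ consist of the hypotheses in $J$ that are constant on it. ∎

A *switch* is a triple $(A,v^0,v^1)$ consisting of a hypothesis and two patterns with $v^0(A)=0$ and $v^1(A)=1$. A *tree of depth $h$* is a collection of switches $(A_w,v_w^0,v_w^1)$, $w\in\{0,1\}^h$, with two properties:

- all of its $2^{h+1}$ patterns are distinct;
- for $u\ne w$ and $b\in\{0,1\}$, the value $v_w^b(A_u)$ depends only on $u$ and on the first position $\ell$ at which $u$ and $w$ differ.

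We denote this value by $c(u,\ell)$.

**Lemma 2.** *There is a tree of depth $h$ for every integer $h\ge0$ with*
$$h+1\le\frac{\log M}{d^2\log(48s)}.$$

*Proof.* Let $J\subseteq\mathcal H$ be an inclusion-minimal subfamily that distinguishes all $M$ patterns. Sauer's lemma gives $M\le(2|J|)^d$. By minimality, each $A\in J$ belongs to a switch whose two patterns agree on $J\setminus\{A\}$. Choose one such switch for each $A$.

A pattern occurs in at most $s$ of these switches, because their hypotheses form a star centered at it. Greedy selection therefore gives at least $|J|/(2s)\ge M^{1/d}/(4s)$ switches with no pattern in common. No hypothesis of one of them distinguishes the two patterns of another.

Put $F=12(4s)^d\le(48s)^d$. The assumption on $h$ gives $M^{1/d}\ge F^{h+1}$, so we have selected at least $F^h$ switches. We show by induction on $h$ that any $N\ge F^h$ of them contain a tree of depth $h$. The case $h=0$ is immediate.

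For $h\ge1$, split the switches into groups $I_0$ and $I_1$, each of size at least $N/3$. Apply Lemma 1 to the hypotheses of $I_0$ and the patterns $v^0$ of $I_1$, and shrink both groups accordingly. Then apply it again with the roles exchanged. Each group retains at least $N/F\ge F^{h-1}$ switches.

Every hypothesis of one group is now constant on the patterns $v^0$ of the other group, and hence on all of that group's patterns. By induction, each group contains a tree of depth $h-1$. Prefixing their indices by 0 and 1, respectively, gives a tree of depth $h$. ∎

### F. Proof of Theorem 5

**Upper bounds.** Take tests that attain $n_{\rm sep}$, repeat them on $\lceil10\rho(q)\rceil\le11\rho(q)$ independent samples, and decide by majority. For $\alpha\le1/4$, we have $4\alpha(1-\alpha)\le\alpha^{1/5}$. By Chernoff's bound, each majority test errs with probability at most
$$[4\alpha(1-\alpha)]^{5\rho(q)}\le\alpha^{\rho(q)}=\alpha/q.$$
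Theorem 4 gives $\kappa\le\kappa^*\le11\rho(q)$.

**Lower bound in (b).** Put $k=\lfloor\kappa\rfloor\ge1$ and $\lambda=\alpha^{-k}\ge4$. Every testing problem with $n_{\rm sep}=1$ has a consistent TS on $k$ observations whose error probabilities are all at most $1/4$.

We use two collections of switches $(A_i,v_i^0,v_i^1)_{i\in I}$, each with distinct patterns and each equipped with distributions $(Q_i)_{i\in I}$:

(i) If $s\ge2$, take a star $B_1,\dots,B_s$ with points $\theta_0,\dots,\theta_s$, and let $I=\{1,\dots,\lfloor s/2\rfloor\}$. Switch $i$ consists of $A_i=B_{2i-1}$ and the patterns of $\theta_{2i-1}$ and $\theta_{2i}$, labelled by their values at $A_i$. On the patterns of all other switches, $A_i$ has the same value as at $\theta_0$. Let $(Q_i)$ be the list model.

(ii) Take a tree of depth $h$, and let $(Q_i)$ be the digit model on $I=\{0,1\}^h$.

In either case, each vector $b\in\{0,1\}^I$ defines a testing problem. Choose $\eta_i\in\Theta$ with pattern $v_i^{b_i}$, and set
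$$\Theta_0=\{\eta_i:i\in I\},\qquad P_{\eta_i}=Q_i,\qquad\mathcal G=\{A_i:i\in I\}.$$

Each of these problems has $n_{\rm sep}=1$. In case (i), declare the truth value of $A_j$ to be $b_j$ if $j$ is listed, and to be its value at $\theta_0$ otherwise. In case (ii), declare the truth value of $A_u$ to be $c(u,\ell)$ if the first visible digit differing from $u$ is at position $\ell$, and to be $b_u$ if there is no such digit. Each test is always right at its own index. At any other index, it can err only if $j$ is listed spuriously, or if the first digit of the true index that differs from $u$ is erased. Each of these events has probability $\alpha$.

Now draw $i$ uniformly from $I$ and take $k$ observations from $Q_i$. Given the data, $i$ is uniform on the set $S$ of Example 1 or 2. The joint law of $i$ and the data does not depend on $b$. For each $b$, the consistent TS of the corresponding problem decides $A_i$ correctly with probability at least $3/4$. Its report always agrees with some pattern $v$, so
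$$\frac34\le\mathbb E\Big[\max_v\frac1{|S|}\sum_{j\in S}\mathbb I\big(v(A_j)=b_j\big)\Big]\qquad\text{for every }b.\tag{4}$$

Let $b$ be uniform and independent of the data, and fix $S$ with $|S|=t\ge256d$. The maximum involves at most $(et/d)^d$ distinct averages, each of $t$ independent fair Bernoulli variables. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, its expectation over $b$ is at most
$$\frac12+\sqrt{\frac{d\ln(et/d)}{2t}}\le\frac12+\sqrt{\frac{\ln(256e)}{512}}<\frac58.$$
Averaging Equation (4) over $b$ gives $3/4\le1-\tfrac38P(|S|\ge256d)$, that is,
$$P(|S|\ge256d)\le2/3.\tag{5}$$

By Chebyshev's inequality, a binomial variable with mean $\mu\ge16$ is at least $\mu/2$ with probability at least $3/4$. In case (i), $|S|$ is stochastically at least ${\rm Binomial}(\lfloor s/2\rfloor,1/\lambda)$. Equation (5) therefore forces $\lfloor s/2\rfloor<512d\lambda$, and so
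$$s\le1025\,d\lambda.\tag{6}$$
This also holds when $s=1$.

In case (ii), $\log|S|\sim{\rm Binomial}(h,1/\lambda)$, so every tree has depth $h<2\lambda\log(256d)$. Lemma 2 then yields
$$\frac{\log M}{d^2\log(48s)}\le2\lambda\log(256d)+2\le3\lambda\log(256d).$$
Since $d\le s$ and $(\log(256s))^2\le64s$, it follows that
$$q=s\log M\le192\,\lambda d^2s^2.\tag{7}$$

Equations (6) and (7), together with $\lambda\ge4$, give
$$s/d\le\lambda^7\qquad\text{and}\qquad q/d^4\le192\cdot1025^2\lambda^3\le\lambda^{17}.$$
Consequently, $\rho(\max\{s/d,q/d^4\})\le1+17k\le18\kappa$.

**Lower bound in (a).** Put $k_*=\lfloor\kappa^*\rfloor$ and $\lambda_*=\alpha^{-k_*}\ge\lambda$. Place the list model on the points $\theta_1,\dots,\theta_s$ of a largest star, and test its $s$ hypotheses. As in case (i), $n_{\rm sep}=1$, so $n_{\rm fam}\le k_*$. Deciding all of them correctly identifies the parameter, and Equation (1) gives $s\le4\lambda_*/3$. By Equation (7) and $d\le s$,
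$$q\le192\,\lambda_*s^4\le607\,\lambda_*^5\le\lambda_*^{10}.$$
Therefore, $\rho(q)\le1+10k_*\le11\kappa^*$. ∎
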